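# Calibration with Rarely Active Checking Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster announces the probability of a binary event, period after period. An inspector selects periods by a rule that looks at past outcomes, keeps those in which the forecast fell in a set $D$, and compares the average forecast with the frequency of the event. The rule belongs to a known countable collection. The set $D$ is fixed in advance, but it is arbitrary and unknown to the forecaster, and the selected periods may be arbitrarily rare.

We ask how many selected periods are needed before the two averages can be guaranteed to stay within $\varepsilon$, on every sequence of outcomes, with probability $1-\varepsilon^3$ for each rule and set. Up to logarithmic factors the answer is $g(1/\varepsilon)/\varepsilon^2$, where $g(m)$ is the value of a fractional sign preservation game on $m$ cells. One scheme, tuned to $\varepsilon$, attains this bound for all the rules and sets, with a constant that depends on the rule. No scheme does better for the rule that selects every period.

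The answer equals $\varepsilon^{-(2+b)+o(1)}$ for a constant $b\in[1/2,1)$. It is polynomially smaller than the classical $\varepsilon^{-3}$, and polynomially larger than the number of periods needed when errors are measured against elapsed time.

> "Men mark when they hit, and never mark when they miss."
> Francis Bacon, *Of Prophecies*.

## 1 Introduction

A forecaster who is right on average may still be wrong in a way that someone can point to. Suppose that each outcome is 0 or 1, that a forecast is the probability of 1, and that the record begins as follows.

| outcome | 1 | 0 | 0 | 1 | 1 | 0 |
|---|---|---|---|---|---|---|
| forecast | 0.501 | 0.502 | 0.504 | 0.503 | 0.505 | 0.506 |

An inspector who sorts the forecasts by their first decimal has no complaint. An inspector who keeps only the forecasts with an odd last digit finds that an event given even odds occurred every time.

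Sandroni, Smorodinsky and Vohra (2003) showed how to satisfy many inspectors at once. Take countably many rules that select periods on the basis of past outcomes, and countably many sets of forecasts. Their scheme makes forecasts and frequencies agree in the limit for each combination of a rule and a set. This holds even if the selected periods have density zero.

Two questions remain. Must the forecaster be told the sets? And how many selected periods must an inspector collect before the agreement is promised? A bound in terms of elapsed time does not answer the second question. An error of order $T^{2/3}$ after $T$ periods says nothing about a set of forecasts used a thousand times in a billion periods.

The two questions interact. Every forecast value has its first few uses, and these can go badly. The data may then move elsewhere, so that the value is not used again. An unknown set can collect many such values, and there is no limit on the time over which they accumulate.

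The forecaster has a partial remedy. If the event has occurred too often after the forecast $q$, he can announce $q$ at a time when he regards the event as less likely than $q$. This repays the old error. He can also choose the sign of a new error, by rounding his forecast up or down. The errors that are never repaid are described by a finite game. One player names distinct cells in a row of $m$ cells. The other divides a unit in each named cell between plus and minus. A plus share is erased when a later cell lies to its left, and a minus share when a later cell lies to its right. Let $g(m)$ be the total that the first player can force to survive.

Our main result is that, with two outcomes, this game determines the required sample size. For tolerance $\varepsilon$ and failure probability $\varepsilon^3$, the number of selected periods needed is
$$
g(1/\varepsilon)/\varepsilon^{2},
$$
up to logarithmic factors. The upper bound is attained by a scheme tuned to $\varepsilon$. It covers every fixed set of forecasts and each rule in a given countable collection, with a constant depending on the rule. The lower bound holds for the rule that selects every period. The factor $1/\varepsilon^2$ is the ordinary cost of estimating a frequency, and the factor $g(1/\varepsilon)$ is the cost of not knowing the set.

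### 1.1 Related Literature

Dawid (1982) proposed calibration along selected subsequences as a criterion for forecasts. Oakes (1985) showed that deterministic forecasts cannot always meet it, and Foster and Vohra (1998) obtained calibration by randomizing. Lehrer (2001) treated countably many rules based on outcomes. Sandroni, Smorodinsky and Vohra (2003) added countably many sets of forecasts.

For finitely many rules and sets known in advance, the method of Vovk and Shafer (2005) gives a sample size of order $\varepsilon^{-2}$, up to logarithms. Noarov, Ramalingam, Roth and Xie (2023) give algorithms with bounds of this kind. Mannor and Stoltz (2010) treat all Borel sets at once, but divide the error by elapsed time.

Elapsed time is also the yardstick in the recent work on the $\ell_1$ calibration error. Qiao and Valiant (2021) introduced the sign preservation game to prove a lower bound. Dagan et al. (2025) used a version in which cells can be reused to improve on the rate $T^{2/3}$, which corresponds to $\varepsilon^{-3}$ periods. Dai and Fishelson (2026) and Chen (2026) gave explicit exponents. In particular, Chen derives the rate $T^{(1+d)/(2+d)}$, up to logarithms, from a bound $O(m^d)$ for the game with reuse on $m$ cells and $m$ rounds. Noarov (2026) characterized the optimal exponent through that game. These are the closest results to ours. They bound the error in terms of $T$, and so do not control the score of a rarely active rule.

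Collina, Lu, Noarov and Roth (2026) show that the $\ell_1$ exponent returns to $2/3$ when the number of rules grows polylogarithmically with $T$. Our constants grow rapidly with the index of the rule, so there is no conflict.

We borrow several devices. Lemma A2 below is the argument of Vovk and Shafer. Repaying old errors, and letting the game choose the direction of rounding, come from Dagan et al. So does the use of survival probabilities in a lower bound. From Chen we take forecasts placed outside their cells, the tracking of observed errors, and the pruning of a random list by survival probability.

The new ingredients deal with unlimited time. Each forecast value is brought into use gradually, and the probability that it cannot yet carry is passed to a coarser grid. The errors on each grid are then described by a continuum of games without reuse. In the lower bound, a frequently used forecast acquires slack that can be spent again and again. We show that this slack is worth only a logarithmic factor.

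## 2 Definitions and Results

In period $t=1,2,\dots$ a forecast $f_t\in[0,1]$ is announced, and then an outcome $s_t\in\{0,1\}$ is observed. A *path* is an infinite sequence of outcomes.

**Definition 1** A *forecasting scheme* assigns, measurably, a probability distribution on $[0,1]$ to each finite history of forecasts and outcomes. The next forecast is drawn from this distribution.

In the definitions and propositions below the path is fixed, and probabilities refer to the forecaster's draws. The schemes we construct use distributions with finite support, so the sets $D$ need not be measurable.

**Definition 2** An *outcome-based checking rule* is a function $C$ from finite sequences of outcomes to $\{0,1\}$. For $D\subseteq[0,1]$, the *forecast-based checking rule* $C^D$ is *active* in period $t$ if $C(s_1,\dots,s_{t-1})=1$ and $f_t\in D$.

We write $C_0$ for the outcome-based rule that is identically 1. Given $C^D$, let $N_T$ be the number of active periods up to $T$, and let $E_T$ be the sum of $s_t-f_t$ over these periods. The *calibration score* is $E_T/N_T$.

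**Definition 3** A scheme *calibrates* $C^D$ if on every path, almost surely, either $N_T$ is bounded or $E_T/N_T\to0$.

**Definition 4** A scheme *$(\varepsilon,\delta)$-calibrates $C^D$ after $N$ activations* if on every path, with probability at least $1-\delta$,
$$
|E_T|\le\varepsilon N_T\quad\text{for all $T$ such that }N_T\ge N .
$$

Definition 3 is that of Sandroni, Smorodinsky and Vohra. Definition 4 attaches a sample size to it. In both, the exceptional event may depend on $D$. Thus an inspector may choose $D$ knowing the scheme and the entire path, but not the forecaster's draws.

We now define the game. A *list* is a nonempty sequence $(c_1,\dots,c_n)$ of distinct elements of $\{1,\dots,m\}$, called cells. A *labeler* assigns a number in $[0,1]$ to each list. If $x_i$ is the number assigned to $(c_1,\dots,c_i)$, we call $x_i$ the *plus share* and $1-x_i$ the *minus share* at $c_i$. The plus share *survives* if all later cells in the list are larger than $c_i$. The minus share survives if all later cells are smaller.

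**Definition 5** $g(m)$ is the minimum over labelers of the maximum over lists of the total of the surviving shares. For real $x\ge1$ we put $g(x)=g(\lceil x\rceil)$.

**Example 1** Let $m=3$ and name the middle cell first. If its plus share is at least $1/2$, name cell 3 next. Otherwise name cell 1. Then stop. Both shares at the last cell survive, so $g(3)\ge3/2$.

The next two propositions are the main result.

**Proposition 1** *Let $C_1,C_2,\dots$ be outcome-based checking rules and let $\varepsilon,\delta\in(0,1/2]$. There is a forecasting scheme that, for every $j$ and every $D\subseteq[0,1]$, $(\varepsilon,\delta)$-calibrates $C_j^D$ after*
$$
K_j\,\frac{g(1/\varepsilon)}{\varepsilon^2}\,\log^5\frac1{\varepsilon\delta}
$$
*activations, where $K_j$ depends only on $j$. The same scheme calibrates every $C_j^D$.*

**Proposition 2** *There is $\kappa>0$ such that the following holds for all sufficiently small $\varepsilon$ and all $\delta\le\varepsilon^3$. If a scheme $(\varepsilon,\delta)$-calibrates $C_0^D$ after $N$ activations for every finite union of intervals $D$, then*
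$$
N\ \ge\ \kappa\,\frac{g(1/\varepsilon)}{\varepsilon^2\,\log^3(1/\varepsilon)} .
$$

The growth of $g$ turns these bounds into a power of $\varepsilon$.

**Proposition 3** *The limit $b=\lim_m\log g(m)/\log m$ exists, $g(m)\le m^b$ for all $m$, and $1/2\le b<1$. By the upper bound of Noarov (2026), moreover, $b\le271/329<0.824$.*

**Proof** - See section 4 for all three propositions.

So for $\delta=\varepsilon^3$ the optimal sample size is $\varepsilon^{-(2+b)+o(1)}$, with an exponent between $2.5$ and $2.824$. The last sentence of Proposition 1 also shows that, with two outcomes, the theorem of Sandroni, Smorodinsky and Vohra needs no restriction on the collection of sets.

## 3 Discussion

We compare the sample size with the corresponding bound in elapsed time, consider schemes that are not tuned to a tolerance, and state what remains open.

### 3.1 The Cost of Rare Activation

Suppose that the inspector only asks for $|E_T|\le\varepsilon T$, and so forgives any rule that is seldom active. This problem has a strictly smaller exponent.

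**Proposition 4** *For all sufficiently small $\varepsilon$ there is a scheme with the following property. For every path and every $D\subseteq[0,1]$, with probability at least $1-\varepsilon^3$, the rule $C_0^D$ satisfies $|E_T|\le\varepsilon T$ for all $T\ge\varepsilon^{-(2+b-0.007)}$.*

The proof, in section 4.5, uses a bound of Chen (2026) on the game. Together with Proposition 2, it shows that protecting rarely active rules has a polynomial cost, whatever the value of $b$.

### 3.2 One Scheme for All Tolerances

The scheme in Proposition 1 depends on $\varepsilon$. A different choice of its parameters gives a rate of convergence.

**Proposition 5** *Let $C_1,C_2,\dots$ be outcome-based checking rules, and let $a>1$ solve $a(a+b)=2$. There is a scheme such that, for every $j$, every $D\subseteq[0,1]$ and every path, almost surely the rule $C_j^D$ satisfies*
$$
|E_T|=O\big(N_T^{2/(2+a)}\log^4(N_T+2)\big).
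$$
*The implied constant may depend on $j$, $D$, the path and the draws.*

The proof is in section 4.5. The exponent is below $2/3$ because $b<1$, and it is below $0.654$ by the last bound in Proposition 3.

### 3.3 Open Questions

The sample size in Propositions 1 and 2 corresponds to the error exponent $(1+b)/(2+b)$. Proposition 5 falls short of this, and we do not know whether one scheme can be optimal at all tolerances. We do not determine $b$. We prove the lower bound only for $\delta\le\varepsilon^3$, and we treat only two outcomes.

## 4 Proof of Main Results

Constants in $O(\cdot)$ are absolute unless we indicate otherwise.

### 4.1 Preliminary results

Consider a random list. Given that it begins with $c_1,\dots,c_i$, let $P_i^+$ be the probability that all later cells are larger than $c_i$, and let $P_i^-$ be the probability that all are smaller.

**Lemma A1**

1. $g(m)$ *is the maximum of* $\mathbb E\sum_i\min(P_i^+,P_i^-)$ *over random lists.*
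2. $g$ *is nondecreasing,* $1\le g(m)\le m$, *and* $g(m)g(m')\le g(mm')\le m'g(m)$.
3. *For $m\ge2$, a labeler can be changed, without increasing any surviving total, so that its plus share is always 0 at cell 1 and always 1 at cell $m$.*

**Proof:** The surviving total is an affine function of the labeler. Against a random list its expectation is $\mathbb E\sum_i(x_iP_i^++(1-x_i)P_i^-)$. The minimax theorem gives part 1.

The first two claims of part 2 are immediate. For the others, divide $mm'$ cells into $m'$ consecutive blocks of length $m$. A share that survives in the whole list survives within its block. Hence a separate labeler for each block gives $g(mm')\le m'g(m)$. Next, draw an optimal random list of blocks, and replace each block in it by an independent optimal random list of its cells. The probabilities $P^+$ multiply, and so do the probabilities $P^-$. Part 1 gives $g(mm')\ge g(m)g(m')$.

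For part 3, a plus share at cell 1 always survives, and so does a minus share at cell $m$. ∎

We use three facts from the literature. In the game *with reuse* on $m$ cells, the first player names an empty cell or stops, for at most $n$ rounds. The second player may erase minuses to the left of that cell and pluses to its right, and then writes one whole sign in it. Let $\operatorname{opt}(m,n)$ be the number of signs left under optimal play. Let $\mathrm{Cal}(T)$ be the minimax value of $\mathbb E\sum_q|\sum_{t\le T:\,f_t=q}(s_t-q)|$ when outcomes may depend on past forecasts.

- **Fact 1** (Dagan et al. 2025). $\operatorname{opt}(m,m)=O(m^{1-\gamma})$ for some $\gamma>0$. Also, if $\operatorname{opt}(m,m)=\Omega(m^\beta)$ with $\beta>0$, then $\mathrm{Cal}(T)\ge T^{(1+\beta)/3-o(1)}$.
- **Fact 2** (Noarov 2026). $\mathrm{Cal}(T)\le T^{200/329+o(1)}$.
- **Fact 3** (Chen 2026, Theorem 5). $\operatorname{opt}(m,n)=O(m^{0.015}n^{0.935})$.

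Propositions 1 and 2 do not depend on these facts.

A list is a legal play of the game with reuse, and a sign that survives in our sense cannot have been erased. So some labeler keeps the surviving total at most $\operatorname{opt}(m,n)$ on all lists of length at most $n$. In particular, $g(m)\le\operatorname{opt}(m,m)$.

**Proof of Proposition 3:** By Lemma A1, $g(m)\ge g(m_0)^{\lfloor\log m/\log m_0\rfloor}$ for each $m_0\ge2$. So $\log g(m)/\log m$ converges to its supremum $b$. Fact 1 gives $b<1$. Facts 1 and 2 give $(1+b)/3\le200/329$, that is, $b\le271/329$.

For the lower bound, let $S_1,\dots,S_n$ be a simple random walk. Let the $i$th cell be the pair consisting of $S_i$ and the number of earlier visits to $S_i$. Order the pairs lexicographically. Given the past, the walk stays strictly above $S_i$ until time $n$ with probability at least $\kappa_0/\sqrt n$, for an absolute $\kappa_0>0$. The same holds for staying below. Hence every labeler has expected surviving total at least $\kappa_0\sqrt n$.

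Except with probability $1/n$, both coordinates of every pair are $O(\sqrt n\log n)$. For the first coordinate this is Hoeffding's inequality. For the second, each visit to a site is the last with conditional probability at least $\kappa_0/\sqrt n$. Take an optimal labeler for this box of $m=O(n\log^2n)$ cells, and extend it arbitrarily to lists that leave the box. The total never exceeds $n$, so $\kappa_0\sqrt n\le g(m)+1$. Thus $b\ge1/2$. ∎

Our forecaster first draws a private estimate $p_t\in[0,1]$ and then rounds it at random. The next lemma lets him treat $p_t$ as if it were the true probability.

A *check* consists of numbers $z,v>0$ and weights $u_t$, each a function of $(p_1,s_1,\dots,p_{t-1},s_{t-1},p_t)$, such that $\sum_tu_t^2\le v$ along every sequence. The check *fails* if $|\sum_{t\le T}u_t(s_t-p_t)|\ge z$ for some $T$.

**Lemma A2** *Take countably many checks with $\sum e^{-2z^2/v}<\infty$. Each $p_t$ can be drawn from a finitely supported distribution, depending on past estimates and outcomes, so that on every path the expected number of failed checks is at most $6\sum e^{-2z^2/v}$.*

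**Proof:** Set the weights of a check to zero after it has failed. With $\alpha=4z/v$, put
$$
\Phi_T=\sum_{\text{checks}}\ \sum_{\pm}\exp\Big(\pm\alpha\sum_{t\le T}u_t(s_t-p_t)-\frac{\alpha^2}8\sum_{t\le T}u_t^2-\frac{2z^2}{v}\Big).
$$
Each check that has failed by time $T$ contributes at least 1.

Fix the past, and write $\Phi(p,s)$ for the value of $\Phi_t$ when $p_t=p$ and $s_t=s$. By Hoeffding's lemma,
$$
p\,\Phi(p,1)+(1-p)\,\Phi(p,0)\le\Phi_{t-1}.
$$
By compactness there is a finite $G\subset(0,1)$ such that each $q\in[0,1]$ has some $p\in G$ with $q\le(1+2^{-t})p$ and $1-q\le(1+2^{-t})(1-p)$. For this $p$,
$$
q\,\Phi(p,1)+(1-q)\,\Phi(p,0)\le(1+2^{-t})\Phi_{t-1}.
$$
By the minimax theorem, some distribution on $G$ gives $\mathbb E\,\Phi(p,s)\le(1+2^{-t})\Phi_{t-1}$ for both values of $s$. Draw $p_t$ from it. Then $\mathbb E\,\Phi_T\le e\,\Phi_0\le6\sum e^{-2z^2/v}$ for all $T$. ∎

The forecast $f_t$ will be drawn from a distribution $\mu_t$ determined by $p_1,\dots,p_t$ and the past outcomes. Fix a path and a rule $C^D$. Conditional on all the estimates, the forecasts are independent. Let $\bar N_T$ and $\bar E_T$ be the conditional expectations of $N_T$ and $E_T$.

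**Lemma A3** *Let $\alpha\in(0,1]$ and $x>0$. With probability at least $1-3e^{-x}$, for all $T$,*
$$
|E_T-\bar E_T|\le\alpha\bar N_T+x/\alpha\qquad\text{and}\qquad\bar N_T\le2N_T+4x .
$$

**Proof:** We have $e^y\le1+y+y^2$ for $|y|\le1$. It follows that, conditional on the estimates, $\exp(\pm\alpha(E_T-\bar E_T)-\alpha^2\bar N_T)$ and $\exp(\bar N_T/4-N_T/2)$ are supermartingales starting at 1. By Ville's inequality, each ever exceeds $e^x$ with probability at most $e^{-x}$. ∎

### 4.2 Description of the forecasting scheme

The scheme has *levels* $k=2,3,\dots$. Its parameters are $\delta\in(0,1/2]$ and positive tolerances $\theta_k$ satisfying
$$
\theta_k\le2^{-k},\qquad\theta_k/4\le\theta_{k+1}\le\theta_k .
$$
At level $k$ we put
$$
m=2^k,\qquad\lambda=\log_2\frac1{\theta\delta},\qquad J=\Big\lfloor\log_2\log_2\frac1\theta\Big\rfloor,\qquad\tau=\frac{320\,\lambda m}{\theta},\qquad\eta=m^{-2}.
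$$
We omit the subscript $k$ when the level is clear. Note that $\lambda\ge\max(k,3)$ and $2^J\le\log_2(1/\theta)\le\lambda$. Also $\log_2(\tau/\eta)\le8\lambda$, so at most $9\lambda$ ranges of the form $[w,2w)$ cover $[\eta,\tau]$.

**Accounts.** Level $k$ divides $[0,1]$ into cells $[(c-1)/m,c/m)$, $c=1,\dots,m$, the last one closed. The *type* of a period is the vector of values of $C_1,\dots,C_J$ in that period. For each type, cell $c$ has a *plus account* located at $(c-2)/m$, provided $c>1$. It also has a *minus account* located at $(c+1)/m$, provided $c<m$. A *board* consists of the cells in one residue class modulo 3, together with their accounts of one type.

In period $t$ an account located at $q$ receives a weight $u_t\ge0$. This is the probability with which $q$ is announced on its behalf. Its *size* and its *balance* are
$$
W_t=\eta+\sum_{r\le t}u_r,\qquad X_t=\pm\sum_{r\le t}u_r(s_r-q),
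$$
where $\pm$ is the sign of the account. The weight $u_t$ never exceeds the *cap* $W_{t-1}/\tau$.

**Lists.** For each cell $c$ of a board we keep a number $Y(c)$, initially zero, which is the total weight *placed* there by step 2 below. For each real $y>0$, *list $y$* of the board consists of its cells with $Y(c)\ge y$, in the order in which they reached $y$. It may be empty. All lists at level $k$ are labeled by an optimal labeler for $m$ cells, modified as in Lemma A1(3).

**One period.** In period $t$ the forecaster draws $p_t$ and offers one unit of weight to level $t+1$. Each level keeps part of what it is offered and passes the rest to the next lower level. Whatever level 2 passes on is given to the forecast $1/2$. The resulting weights form the distribution $\mu_t$.

A level decides what to keep as follows. Let $c$ be its cell containing $p_t$, and consider the board that contains $c$ and has the current type. An account on this board is *due* if its balance is positive and it is either a plus account of a cell larger than $c$ or a minus account of a cell smaller than $c$.

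1. *Repayment.* If some account is due, choose one by a fixed rule. Give it the smaller of its cap and the weight offered.
2. *Placement.* Otherwise, for $y>Y(c)$, let $x(y)$ be the plus share that $c$ receives when it is appended to list $y$. This is a step function of $y$. To place an amount $d$, give $\int_{Y(c)}^{Y(c)+d}x(y)\,dy$ to the plus account of $c$, give the rest of $d$ to its minus account, and increase $Y(c)$ by $d$. Use the largest $d$ allowed by the weight offered and by the caps.

By Lemma A1(3), no weight is assigned to the two missing accounts. In either step, *if the level passes on positive weight, then some account receives exactly its cap*.

**The estimates.** Let $w_n=\eta(1+m\theta)^n$ for $n\ge0$. For each account and each $n$, form the check with weights $u_t\mathbf 1[w_n\le W_{t-1}<w_{n+1}]$ and
$$
z=\theta w_n/4,\qquad v=2m\theta w_n\min(1,2w_n/\tau).
$$
This is a valid check. Since $w_{n+1}\le2w_n$, each weight is at most $\min(1,2w_n/\tau)$. The sum of the weights is at most $m\theta w_n+2w_n/\tau\le2m\theta w_n$. The estimates are drawn according to Lemma A2 for these checks, at all levels together.

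We have $2z^2/v=10\lambda\max(1,2w_n/\tau)$. A range $[w,2w)$ contains at most $2/(m\theta)$ of the numbers $w_n$, and a level has at most $2m\lambda$ accounts. Hence the sum of $6e^{-2z^2/v}$ over the checks of level $k$ is at most
$$
6\cdot2m\lambda\cdot\frac2{m\theta}\cdot10\lambda\,e^{-10\lambda}\ \le\ 2^{-\lambda}\ \le\ \delta2^{-k}.
$$
Call a level *sound* if none of its checks ever fails. By Lemma A2, all levels are sound with probability at least $1-\delta/2$, and almost surely all but finitely many are sound.

The procedure remembers its private estimates. To obtain a scheme in the sense of Definition 1, draw $f_t$ from its conditional distribution given the past forecasts and outcomes. This distribution has finite support, and the law of the forecasts on each path is unchanged.

### 4.3 Proof of proposition 1

For a given account, let $\Pi(r,t)$ be the weight it receives by placement in periods $r+1,\dots,t$. The *distance* $i$ of a repayment is the absolute difference between the index of the account's cell and that of the cell containing the current estimate. Both cells are on one board, so $i\ge3$.

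**Lemma A4** *Every account of a sound level satisfies, for $0\le r\le t$,*
$$
X_t\ge-2\theta W_t, \tag{1}
$$
$$
X_t-X_r+\frac1{6m}\sum iu\ \le\ \frac{3\,\Pi(r,t)}m+\theta W_t. \tag{2}
$$
*The sum is over the account's repayments in periods $r+1,\dots,t$, with $i$ the distance and $u$ the weight of each.*

**Proof:** We first show that
$$
\Big|\sum_{r<t'\le t}u_{t'}(s_{t'}-p_{t'})\Big|\le\frac{W_t-W_r}{2m}+\theta W_t. \tag{3}
$$
Group the periods by the index $n$ with $w_n\le W_{t'-1}<w_{n+1}$. The first group contributes at most twice the threshold $z$ of its check, and every other group at most its threshold. So the first and last groups together contribute at most $3\theta W_t/4$. An intermediate group has threshold $(w_{n+1}-w_n)/(4m)$, and its interval $[w_n,w_{n+1}]$ lies in $[W_r,W_t]$. This proves (3).

Now write $s-q=(p-q)+(s-p)$ in the definition of the balance. For a placement of weight $u$, the first term adds between $u/m$ and $2u/m$. For a repayment, it subtracts at least $(i-2)u/m$. Since $i-5/2\ge i/6$, inequality (3) gives (2).

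For (1), suppose $X_t<0$, and let $r<t$ be the last time with $X_r\ge0$. The cap gives $X_{r+1}\ge-W_t/\tau\ge-\theta W_t$. The account is not due in periods $r+2,\dots,t$, so it receives only placements there. By (3), its balance falls by at most $\theta W_t$ over those periods. ∎

**Lemma A5** *Let level $k$ be sound, and fix one of its types and one of its cells. Over all periods of this type with $p_t$ in this cell, the total weight that ends up below level $k$ is $O(m\lambda^3/\theta)$.*

Here the weight below level $k$ includes the weight given to the forecast $1/2$ at the bottom.

**Proof:** Level $k$ is in use in all but at most $k$ periods. In each remaining period that passes weight below it, some account receives its cap. Weights are at most 1, so that account has $W_{t-1}\le\tau$. We count these periods separately for each account and for each of the at most $9\lambda$ ranges $W_{t-1}\in[w,2w)$. In each such period the account receives at least $w/\tau$.

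For an account of the given cell, the count is at most $\tau+1$, because its size then leaves the range.

For an account at distance $i$, these periods are repayments. Let $t$ be any one of them, so that $W_t\le4w$. Inequalities (1) and (2), with $r=0$ and $m\theta\le1$, give
$$
\sum iu\le6m\,(3/m+3\theta)\,W_t\le144\,w .
$$
So the count is at most $144\tau/i$.

At most two accounts at each distance can be due. The total count is therefore
$$
k+O\Big(\lambda\tau\sum_{i\le m}\frac1i\Big)=O(m\lambda^3/\theta).
$$
Each period passes on at most one unit of weight. ∎

We record two consequences. Summing over types and cells,
$$
\text{the total weight below a sound level is }O(m^2\lambda^4/\theta). \tag{4}
$$
Next, the conditions on the tolerances give $J_k\le J_{k+1}\le J_k+1$. So a pair consisting of a type and a cell of level $k$ splits into at most four such pairs of level $k+1$. If level $k+1$ is sound, the total weight offered to level $k$ for one type and one cell is therefore at most a number
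$$
H_k=O(m_k\lambda_k^3/\theta_k). \tag{5}
$$
In particular, list $y$ is always empty for $y>H_k$.

Fix $C_j^D$ and $T$. Let $\bar N^k$ and $\bar E^k$ be the contributions of the accounts of level $k$ to $\bar N_T$ and $\bar E_T$. For each board of level $k$, integrate over $y>0$ the surviving total of list $y$ at time $T$. Let $\Lambda_k$ be the sum of these integrals.

**Lemma A6** *If levels $k$ and $k+1$ are sound and $j\le J_k$, then*
$$
|\bar E^k|\le2\theta\bar N^k+2^{1-k}+\frac3m\min(\bar N^k,\Lambda_k), \tag{6}
$$
$$
\Lambda_k/m=O\big(g(m)\lambda^4/\theta\big). \tag{7}
$$

**Proof:** Consider a plus account of cell $c$. Let $r\le T$ be the last period in which its board made a placement in a smaller cell, or $0$ if there is none. If $r>0$, the account was not due in period $r$ and received nothing. So $X_r\le0$ in either case, and Lemma A4 gives
$$
|X_T|\le2\theta W_T+3\,\Pi(r,T)/m. \tag{8}
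$$
The quantity $\Pi(r,T)$ is the integral of the plus share at $c$ over the lists that $c$ entered after period $r$. No smaller cell has entered any list of this board since then, so all these shares survive. The same reasoning applies to minus accounts, with larger cells in place of smaller ones. Hence the quantities $\Pi(r,T)$, summed over all accounts of the level, total at most $\Lambda_k$.

Since $j\le J$, the type determines the value of $C_j$. Take the accounts located in $D$ whose type has $C_j=1$. Over these accounts, $\bar N^k=\sum(W_T-\eta)$ and $|\bar E^k|\le\sum|X_T|$. Each has $\Pi(r,T)\le W_T-\eta$. There are at most $2m\log_2(1/\theta)$ of them, and $\theta\log_2(1/\theta)\le1/2$, so $\sum2\theta\eta\le2/m$. Summing (8) gives (6).

There are at most $3\lambda$ boards, so $\Lambda_k\le3\lambda H_k\,g(m)$. Now (5) gives (7). ∎

We can now prove Proposition 1. Let $M=2^\ell$ be the least power of 2 with $M\ge40/\varepsilon$, and put
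$$
\theta_k=1/\max(2^k,M),\qquad L=\log_2\frac1{\varepsilon\delta}.
$$
Suppose that all levels are sound. Let $k_j$ be the first level with $J_k\ge j$. Either $k_j=2$, or $k_j=2^j>\ell$. By (4), the weight below level $k_j$ is $O(ML^4)$ in the first case and $O_j(L^4)$ in the second. This also bounds its contribution to $|\bar E_T|$.

For $k\ge k_j$, Lemma A6 gives
$$
|\bar E^k|\le
\begin{cases}
2\bar N^k/M+2^{1-k}+O\big(Mg(M)L^4\big)&\text{if }k<\ell,\\[2pt]
5\cdot2^{-k}\bar N^k+2^{1-k}&\text{if }k\ge\ell.
\end{cases} \tag{9}
$$
We have $\ell=O(L)$, and $g(M)\le80\,g(1/\varepsilon)$ by Lemma A1. Summing over the levels, for all $T$,
$$
|\bar E_T|\le\frac\varepsilon8\bar N_T+O_j\Big(\frac{g(1/\varepsilon)L^5}{\varepsilon}\Big).
$$
Apply Lemma A3 with $\alpha=\varepsilon/8$ and $x=\ln(6/\delta)$. With probability at least $1-\delta$, all levels are sound and, for all $T$,
$$
|E_T|\le\frac\varepsilon2N_T+O_j\Big(\frac{g(1/\varepsilon)L^5}{\varepsilon}\Big).
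$$
This proves the first assertion.

For the second, almost surely all sufficiently high levels are sound. For each large $k$, the weight below level $k$ is finite by (4). So (9) gives $|\bar E_T|\le5\cdot2^{-k}\bar N_T+O(1)$, where the constant is random but does not depend on $T$. For each rational $\alpha\in(0,1]$, the conclusion of Lemma A3 almost surely holds for some $x$. Hence
$$
|E_T|\le2(5\cdot2^{-k}+\alpha)N_T+O(1).
$$
Since $k$ can be taken large and $\alpha$ small, $E_T/N_T\to0$ whenever $N_T\to\infty$. ∎

### 4.4 Proof of proposition 2

We may take $N$ to be a positive integer. Let $m$ be the largest integer with
$$
\varepsilon m(1+\ln m)\le1/3200,
$$
and put $h=1/(2m)$ and $\nu=\lfloor m^2/100\rfloor$. Then $m$ has order $1/(\varepsilon\log(1/\varepsilon))$, and $\varepsilon\le h/1600$. Divide $[1/4,3/4)$ into cells $1,\dots,m$ of length $h$. Call $[0,1/4)$ cell $0$, and call $[3/4,1]$ cell $m+1$.

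**The outcomes.** Take a random list attaining the maximum in Lemma A1(1), and put $e_i=\min(P_i^+,P_i^-)$. The indices with $e_i\le1/(2m)$ contribute at most $1/2\le g(m)/2$ to $\mathbb E\sum e_i$. Divide the remaining values into dyadic ranges. For one of these ranges, say $(\pi,2\pi]$, the number $n$ of indices with $e_i\in(\pi,2\pi]$ satisfies
$$
\pi\,\mathbb E\,n\ge\frac{g(m)}{4\lceil\log_22m\rceil}. \tag{10}
$$
Call these indices *rounds*. Whether $i$ is a round is determined by $c_1,\dots,c_i$. Let $\xi_1,\xi_2,\dots$ be independent fair signs, independent of the list. The list and the signs form the *script*.

The path begins with $2N$ zeros. Each round $i$ then supplies $\nu$ independent outcomes, whose mean is the midpoint of cell $c_i$ plus $\xi_ih/4$. After the last round the path continues arbitrarily.

Fix a script. At the end of a round, let $N_c$ be the expected number of forecasts in cell $c$ so far, and let $E_c$ be the expected sum of $s_t-f_t$ over those periods. We count only the periods after the initial zeros, and we average over both the outcomes and the forecaster's draws. So $N_c$ and $E_c$ depend only on the script up to that round. Put
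$$
A_c=(E_c-\varepsilon N_c)^+,\qquad B_c=(-E_c-\varepsilon N_c)^+ .
$$
Let $\Delta_i$ denote the change during round $i$. For $c\ne c_i$, the mean outcome in round $i$ is at distance at least $|c-c_i|h/4$ from cell $c$. Each outcome is independent of the forecast made for it. Therefore
$$
|\Delta_iE_c|\ge|c-c_i|\,\frac h4\,\Delta_iN_c\qquad(c\ne c_i), \tag{11}
$$
with $\Delta_iE_c\ge0$ for $c<c_i$ and $\Delta_iE_c\le0$ for $c>c_i$. Since $h/4\ge\varepsilon$, for $c<c_i$ the number $A_c$ cannot fall and $B_c$ cannot rise. For $c>c_i$ their roles are exchanged.

**Step 1: what the hypothesis gives.** Put $K=4\varepsilon N+1$. We claim that, at the end of every script,
$$
\sum_c(A_c+B_c)\le8K. \tag{12}
$$
Apply the hypothesis to $D=[0,1]$. With probability at least $1-\delta$ the first $2N$ forecasts sum to at most $2\varepsilon N$, and then at least $N$ of them lie in cell 0.

Now let $D$ be a union of cells that includes cell 0. With probability at least $1-2\delta$, its score is at most $\varepsilon$ in absolute value at time $2N$ and at all later times. The rounds last at most $m^3$ periods, and $2\delta m^3\le1$. Subtracting the error at time $2N$ and taking expectations gives
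$$
\Big|\sum_{c\in D}E_c\Big|\le\varepsilon\sum_{c\in D}N_c+K. \tag{13}
$$
By (11), $E_0\ge2\varepsilon N_0$. So (13) for cell 0 alone gives $\varepsilon N_0\le K$ and $|E_0|\le2K$. By adding and removing cell 0, we obtain (13) for every union of cells, with $4K$ in place of $K$. Apply this to the cells with $A_c>0$, and then to those with $B_c>0$. This proves (12).

**Step 2: excess that survives.** From here on, $\mathbb E$ averages over the script, and sums over $i$ run over rounds. Define
$$
U_i=A_{c_i}+\sum_{c<c_i}\Delta_iA_c,\qquad V_i=B_{c_i}+\sum_{c>c_i}\Delta_iB_c,\qquad\Gamma=\sum_i(U_i+V_i),
$$
where $A_{c_i}$ and $B_{c_i}$ are taken at the end of round $i$. All these terms are nonnegative.

We claim that the final value of $\sum_cA_c$ is at least the sum of $U_i$ over the rounds after which all cells of the list are larger than $c_i$. Fix $c$, and consider the last round, if any, whose cell is at most $c$. After that round $A_c$ never falls. The terms involving $c$ in the stated sum are some of these later increments, and possibly the value of $A_c$ at the end of that round. This proves the claim. The symmetric claim holds for $B_c$ and $V_i$.

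Given the script through round $i$, each of the two survival events has probability at least $\pi$. So (12) gives
$$
\pi\,\mathbb E\,\Gamma\le8K. \tag{14}
$$

**Step 3: forecasts outside the current cell.** Let $F=\sum_i\sum_{c\ne c_i}\Delta_iN_c$, and let $N_c^*$ be the final value of $N_c$. Thus $\sum_cN_c^*=n\nu$.

The increases of all the numbers $A_c$ and $B_c$ total at most $\Gamma$. These numbers start at zero and stay nonnegative, so their decreases also total at most $\Gamma$. Moreover, $|E_c-(A_c-B_c)|\le\varepsilon N_c$. Hence (11) gives, for $c\ne c_i$,
$$
\frac h4\,\Delta_iN_c\le|\Delta_iA_c|+|\Delta_iB_c|+\frac{2\varepsilon N_c^*}{|c-c_i|}.
$$
The last term is the slack that can be reused. Because the cells of a list are distinct, $\sum_{i:\,c_i\ne c}1/|c-c_i|\le2(1+\ln m)$ for each $c$. Summing, and using the choice of $m$,
$$
\frac h4F\le2\Gamma+4\varepsilon(1+\ln m)\,n\nu\le2\Gamma+\frac{h}{400}\,n\nu. \tag{15}
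$$

**Step 4: forecasts inside the current cell.** Fix the script through round $i$, except for $\xi_i$. Let $q$ be the midpoint of cell $c_i$, and let $n^\pm$ be the value of $\Delta_iN_{c_i}$ when $\xi_i=\pm1$. Let $Z$ be the sum of $q-f_t$ over the periods of round $i$ in which $f_t$ lies in cell $c_i$. Then $|Z|\le\nu h/2$. When $\xi_i=\pm1$, the increment $\Delta_iE_{c_i}$ equals $\pm hn^\pm/4$ plus the expectation of $Z$.

The two means differ by $h/2$ and lie in $[1/4,3/4]$. So the relative entropy between the two laws of the outcomes of the round is at most $4\nu h^2/3$. By Pinsker's inequality, their total variation distance is at most $1/20$. The same bound holds for the two laws of the whole history through round $i$, since the earlier outcomes have the same law and the same scheme is used. The two expectations of $Z$ therefore differ by at most $\nu h/20$.

It follows that the two values of $E_{c_i}$ at the end of the round differ by at least $h(n^++n^-)/4-\nu h/20$. The average of their absolute values is at least half of this. Also, $U_i+V_i\ge|E_{c_i}|-\varepsilon N^*_{c_i}$. Summing over the rounds and taking expectations,
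$$
\mathbb E\,\Gamma\ge\frac h4\,\mathbb E(n\nu-F)-\Big(\frac h{40}+\varepsilon\Big)\nu\,\mathbb E\,n. \tag{16}
$$

**Conclusion.** By (15) and (16),
$$
3\,\mathbb E\,\Gamma\ge\Big(\frac14-\frac1{400}-\frac1{40}-\frac1{1600}\Big)h\nu\,\mathbb E\,n\ge\frac{h\nu}5\,\mathbb E\,n .
$$
The product $h\nu$ has order $m$. So (10) and (14) give
$$
32\varepsilon N+8=8K=\Omega\big(m\,g(m)/\log m\big).
$$
Finally, $m=\Omega\big(1/(\varepsilon\log(1/\varepsilon))\big)$, and $g(m)=\Omega\big(g(1/\varepsilon)/\log(1/\varepsilon)\big)$ by Lemma A1(2). For small $\varepsilon$ this is the stated bound. ∎

### 4.5 Proofs of propositions 4 and 5

**Proof of Proposition 4:** By Fact 3, some labeler has surviving total $O(m^{0.015}n^{0.935})$ on every list, where $n$ is the length of the list. To avoid knowing $n$ in advance, start a fresh labeler each time the length reaches a power of 2, and add the bounds.

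Take the scheme of section 4.3 with $C_j=C_0$ for all $j$ and $\delta=\varepsilon^3$. At the levels with $M^{0.985}<m<M$, use the labeler just described, modified as in Lemma A1(3). The choice of labeler was used only in (7).

At such a level, list $y$ has at most $T/y$ cells at time $T$. When all levels are sound, (5) gives
$$
\frac{\Lambda_k}m=O\Big(\frac\lambda m\int_0^{H_k}m^{0.015}(T/y)^{0.935}\,dy\Big)=O\big(L^2m^{-0.92}M^{0.065}T^{0.935}\big).
$$
The ratio of this to $T/M$ is $O(L^2M^{0.1588}T^{-0.065})$. Since $b\ge1/2$, we have $T\ge\varepsilon^{-2.493}$, and the ratio is $O(L^2\varepsilon^{0.003})$.

At a level with $m\le M^{0.985}$, (7) gives $\Lambda_k/m=O(L^4M^{1+0.985b})$. The ratio of this to $T/M$ is $O(L^4\varepsilon^{0.015b-0.007})=O(L^4\varepsilon^{0.0005})$.

The levels with $m\ge M$, and the weight below level 2, are treated as in section 4.3. Summing (6) gives $|\bar E_T|\le\varepsilon T/4$ for small $\varepsilon$ and all $T$ in the stated range. Lemma A3, with $\alpha=\varepsilon/8$ and $x=\ln(6/\delta)$, completes the proof. ∎

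**Proof of Proposition 5:** Use the scheme of section 4.2 with $\delta=1/2$ and $\theta_k=2^{-ak}$. These tolerances are admissible because $1<a<2$. We have $\lambda_k=O(k)$ and $J_k\to\infty$.

Almost surely, all levels from some point on are sound and have $J_k\ge j$. The weight below that point is finite by (4). At the later levels, (5) gives $\bar N^k=O(k^42^{(2+a)k})$. By Lemma A6 and the bound $g(m)\le m^b$, the quantity $|\bar E_T|$ is at most a random constant plus a constant multiple of
$$
\sum_k\min\big(2^{-ak}\bar N_T,\ k^42^{2k}\big)+\sum_k\min\big(2^{-k}\bar N_T,\ k^42^{(a+b)k}\big).
$$
For $\bar N_T\ge2$, split the first sum at $2^k=\bar N_T^{1/(2+a)}$ and the second at $2^k=\bar N_T^{1/(1+a+b)}$. Up to a factor $O(\log^4\bar N_T)$, the sums are at most $\bar N_T^{2/(2+a)}$ and $\bar N_T^{(a+b)/(1+a+b)}$. These exponents are equal because $a(a+b)=2$.

Apply Lemma A3 with $\alpha=2^{-n}$ and $x=n$ for each $n\ge1$. By the Borel–Cantelli lemma, its conclusion almost surely holds for all large $n$. Taking $2^n$ of order $\sqrt{\bar N_T}$ gives $|E_T-\bar E_T|=O\big(1+\sqrt{\bar N_T}\log(\bar N_T+2)\big)$. Taking one fixed large $n$ gives $\bar N_T\le2N_T+O(1)$. Since $2/(2+a)>1/2$ and $|E_T|\le N_T$, the proposition follows. ∎
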